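\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XR}{\hat{\mathcal{X}}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\iu}{\mathbf{i}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Exact Convex Relaxation and No Spurious Local Optima Are Equivalent for Composable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Families of non-convex network problems often have both exact convex relaxations and no spurious local optima. We prove that for families closed under composition these are the same property. Fix a compact state space and a library of local costs and constraints that can penalize disagreement between two variables and can fix variables at constants. Then all problems built from the library have exact relaxations if and only if none has a spurious local optimum, and if and only if the whole library satisfies Jensen's inequality for one barycenter map. No smoothness or linear structure is assumed. For scalar variables and a regular penalty, these conditions hold if and only if a single change of variable makes every member of the library convex. We give applications to optimal power flow and to synchronization.
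\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} kinds of guarantee are commonly sought for a non-convex problem: that a convex relaxation is exact, and that every local optimum is global. For a single problem neither implies the other. Zhou and Low \cite{ZL} observed that they nevertheless tend to appear together, most visibly in optimal power flow (OPF), and asked what the problems with both properties have in common.

Guarantees for network problems are rarely about a single problem. They usually list the admissible components and then cover the networks assembled from them. In this paper we answer the question for such families, when the components may be connected arbitrarily. The two properties are then equivalent, and their common cause is a hidden convexity of the components.

\subsection{Related Works}
The closest work is \cite{ZL}. It certifies both properties for a given problem by a Lyapunov-like function and a family of descent paths. Under an analyticity assumption it also shows that a certificate exists when \emph{both} properties hold. Neither property is deduced from the other, and no general recipe for the certificate is given.

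Hidden convexity is a well-known \emph{sufficient} condition. It underlies exactness results for quadratic programs \cite{KK} and resistive networks \cite{GL}, landscape results in control \cite{ZPT}, and global convergence rates for local methods \cite{FHH,FHLW}. Known converses are of a different kind. The structure of a single smooth Polyak--{\L}ojasiewicz function is determined in \cite{BCR}. A closed non-convex set has spurious local optima for some convex cost \cite[Prop.~6]{KTB}, but that cost need not belong to the family under study. Finitely many differentiable functions are invex with a common kernel when all their non-negative combinations are invex \cite{ML}. That hypothesis excludes saddle points from the outset, and the conclusion does not concern relaxations.

Our framework comes from valued constraint satisfaction on finite domains. There, exactness of the basic linear programming relaxation is characterized by symmetric fractional polymorphisms \cite{KTZ,TZ}. Connectedness of solution sets of finite constraint problems is studied in \cite{BBDL}. We borrow the notion of a gadget from this literature, and the use of graph covers from \cite{Von}. Barycenters with a Jensen inequality are classical in spaces of non-positive curvature \cite{Sturm}. In our setting no such geometry is given, and the barycenter must be extracted from the absence of local optima.

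\subsection{Contribution}
Our main result, Theorem~\ref{thm:main}, shows that the following properties of a library are equivalent:
\begin{itemize}
\item every problem has an exact relaxation;
\item no problem has a spurious local optimum;
\item no weighted sum of components has a spurious local optimum enclosed by a cost barrier;
\item all components satisfy Jensen's inequality for a common barycenter.
\end{itemize}
The main step is to derive the last property from the third. If the barycenter does not exist, a limiting construction confines the variables to a set that we prove to be finite and to have at least two points. This produces the barrier.

The barycenter gives one formula for a certificate in the sense of \cite{ZL}, valid for every problem in the family. It also gives a rate of local improvement that does not depend on the network. For scalar variables we show that it can be replaced by an ordinary change of variable (Theorem~\ref{thm:scalar}). Finally, we determine when OPF models with voltage angles can be certified line by line.

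\section{Preliminaries}
Let $\Omega$ be a nonempty compact metric space. For a compact metric space $S$, let $\Prob(S)$ be the set of Borel probability measures on $S$. It carries the weak topology, which is metrized by the Wasserstein distance $W_1$. The point mass at $a$ is $\delta_a$. The function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere. The empty set counts as connected.

\begin{definition}
A \emph{primitive} is a function $\varphi:\Omega^k\to\R\cup\{+\infty\}$, $k\ge1$, such that $\dom\varphi:=\{\varphi<\infty\}$ is closed and $\varphi$ is continuous on it. A \emph{library} $\Gamma$ is any set of primitives. It is \emph{anchored} if it is closed under fixing some of the arguments of a primitive at points of $\Omega$.
\end{definition}

Infinite values encode hard constraints such as physical laws. Anchoring encodes boundary conditions such as a bus with a prescribed voltage. The following is assumed throughout.

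\begin{assumption}\label{as:pen}
$\Gamma$ contains a \emph{penalty}: a continuous symmetric function $\rho:\Omega^2\to[0,\infty)$ that vanishes exactly on the diagonal.
\end{assumption}

The loss in a resistive line is an example. By compactness, for each $\epsilon>0$ there is $L$ such that
\begin{equation}\label{eq:comp}
\rho\le\epsilon+L\dist,\qquad \dist\le\epsilon+L\rho\qquad\text{on }\Omega^2.
\end{equation}
For $x,y\in\Omega^n$ we write $\rho(x,y):=\sum_j\rho(x_j,y_j)$.

\begin{definition}
A \emph{network} on $\Omega^n$ is a finite, possibly empty, sum
\[
F(x)=\sum_\alpha w_\alpha\,\varphi_\alpha(x_{S_\alpha}),
\]
where $w_\alpha>0$, $\varphi_\alpha\in\Gamma$, and $S_\alpha$ is a tuple of indices from $\{1,\dots,n\}$.
\end{definition}

A \emph{problem over $\Gamma$} is given by networks $F_0,\dots,F_m$ and real numbers $c_1,\dots,c_m$:
\begin{equation}\label{eq:opt}
\min_{x\in\Omega^n}\ F_0(x)\quad\text{s.t.}\quad F_i(x)\le c_i,\ \ i=1,\dots,m.
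\end{equation}
Its feasible set $\X$ consists of the points of $\dom F_0$ that satisfy the constraints. It is compact, and $F_0$ is continuous on it. A local optimum in $\X$ is \emph{spurious} if it is not global.

The relaxation has a measure $\mu_j\in\Prob(\Omega)$ for each variable and a measure $\pi_\alpha\in\Prob(\dom\varphi_\alpha)$ for each term of each $F_i$. The $l$-th marginal of $\pi_\alpha$ must equal $\mu_{S_\alpha(l)}$. With $\hat F_i:=\sum_\alpha w_\alpha\int\varphi_\alpha\,d\pi_\alpha$, summed over the terms of $F_i$, it reads
\begin{equation}\label{eq:rel}
\min_{\mu,\pi}\ \hat F_0\quad\text{s.t.}\quad \hat F_i\le c_i,\ \ i=1,\dots,m.
\end{equation}
Its feasible set $\XR$ is convex, and we regard $\X$ as the subset of $\XR$ formed by point masses. The relaxation treats each term separately and imposes nothing around cycles.

\begin{definition}
The relaxation \eqref{eq:rel} is \emph{exact} if, whenever it is feasible, it has an optimal point in $\X$.
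\end{definition}

This corresponds to weak exactness in \cite{ZL}. One cannot ask that all optimal points lie in $\X$, because $F_0=0$ is allowed.

\begin{definition}
A \emph{trap} of a network $F$ is a nonempty open set $O\subseteq\Omega^n$ such that
\[
\min_{\Omega^n}F<\min_{\overline O}F<\inf_{\partial O}F\qquad(\inf\emptyset=+\infty).
\]
\end{definition}

A minimizer of $F$ over $\overline O$ is a spurious local optimum, and every path from it to a better point must first climb. It is therefore a genuine local optimum in the terminology of \cite{ZL}. Traps survive uniformly small continuous perturbations of $F$.

\begin{definition}
A \emph{Jensen map} for $\Gamma$ is a continuous map $\beta:\Prob(\Omega)\to\Omega$ such that
\begin{equation}\label{eq:jensen}
\varphi\big(\beta(\pi^1),\dots,\beta(\pi^k)\big)\le\int\varphi\,d\pi
\end{equation}
for every $\varphi\in\Gamma$ and every $\pi\in\Prob(\dom\varphi)$, where $\pi^1,\dots,\pi^k$ are the marginals of $\pi$. It is a \emph{barycenter} if also $\beta(\delta_a)=a$ for all $a\in\Omega$.
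\end{definition}

If $\Gamma$ is anchored, every Jensen map is a barycenter: apply \eqref{eq:jensen} to $\rho(\cdot,a)$ and $\delta_a$. Conversely, a barycenter remains one when anchored primitives are added.

\begin{theorem}\label{thm:main}
For an anchored library $\Gamma$, the following are equivalent.
\begin{enumerate}[leftmargin=2.4em]
\item[(A)] Every problem over $\Gamma$ has an exact relaxation.
\item[(B)] No problem over $\Gamma$ has a spurious local optimum.
\item[(B$'$)] No network over $\Gamma$ has a trap.
\item[(C)] $\Gamma$ has a barycenter.
\end{enumerate}
The implication (B)$\implies$(A) holds even if $\Gamma$ is not anchored.
\end{theorem}

Clearly (B) implies (B$'$). The other implications are proved in the next two sections.

\section{Sufficient Conditions}
\subsection{Exactness and Local Improvement}

\begin{theorem}\label{thm:suff}
If $\Gamma$ has a Jensen map, then (A) holds. If it has a barycenter, then (B) holds as well. In that case, for all $x,y\in\X$ there is a path $z:[0,1]\to\X$ from $x$ to $y$ with
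\begin{align}
F_0(z(t))&\le(1-t)F_0(x)+tF_0(y),\label{eq:chord}\\
\rho(z_j(t),x_j)&\le t\,\rho(y_j,x_j)\quad\text{for all }j.\label{eq:move}
\end{align}
\end{theorem}
\begin{proof}
Given $(\mu,\pi)\in\XR$, put $x_j:=\beta(\mu_j)$. By \eqref{eq:jensen}, $F_i(x)\le\hat F_i$ for all $i\ge0$. Hence $\X$ is nonempty, and an optimum of \eqref{eq:opt} is optimal for \eqref{eq:rel}.

Now let $\beta$ be a barycenter and put
\begin{equation}\label{eq:z}
z_j(t):=\beta\big((1-t)\delta_{x_j}+t\delta_{y_j}\big).
\end{equation}
Apply \eqref{eq:jensen} to each term, with the measure $(1-t)\delta_{x_{S_\alpha}}+t\delta_{y_{S_\alpha}}$. This gives \eqref{eq:chord} for every $F_i$, so $z(t)\in\X$. Applying it to $\rho$ with $(1-t)\delta_{(x_j,x_j)}+t\delta_{(y_j,x_j)}$ gives \eqref{eq:move}. If $F_0(y)<F_0(x)$, then $z(t)$ is better than $x$ for all $t>0$ and tends to $x$ as $t\to0$. So $x$ is not a local optimum.
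\end{proof}

Thus a fraction $t$ of the optimality gap can always be removed by a feasible step that moves each variable by at most $t\max\rho$, as measured by $\rho$. This bound does not depend on the size, the topology or the weights of the problem.

\subsection{An Explicit Certificate}
The barycenter also supplies the two objects required by \cite[Thm.~4]{ZL}, here on a set of measures.

\begin{corollary}\label{cor:cert}
Let $\beta$ be a barycenter. For $\xi=(\mu,\pi)\in\XR$, define
\[
V(\xi):=\sum_j\iint\rho\,d\mu_j\,d\mu_j,\qquad h_\xi(t):=(1-t)\xi+t\xi',
\]
where $\xi'\in\X$ is formed by the point masses at $x_j=\beta(\mu_j)$. Then $V$ is continuous, non-negative, and zero exactly on $\X$. Both $\hat F_0$ and $V$ are non-increasing along each segment $h_\xi$.
\end{corollary}
\begin{proof}
$V$ vanishes exactly when all $\mu_j$, and hence all $\pi_\alpha$, are point masses. The cost is affine along $h_\xi$ and is no larger at $\xi'$ than at $\xi$. Put $a_j:=\iint\rho\,d\mu_jd\mu_j$ and $b_j:=\int\rho(x_j,y)\,d\mu_j(y)$. Applying \eqref{eq:jensen} to $\mu_j\otimes\delta_y$ and integrating in $y$ gives $b_j\le a_j$. The $j$-th term of $V(h_\xi(t))$ is $(1-t)^2a_j+2t(1-t)b_j$. Its derivative is $-2(1-t)(a_j-b_j)-2tb_j\le0$.
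\end{proof}

\section{Necessary Conditions}
\subsection{Results}
The remaining implications pass through one condition, which says that a mixture of points can be replaced by a single point. It is a form of convexlikeness in the sense of Fan \cite{Fan}.
\begin{enumerate}[leftmargin=2.4em]
\item[(D)] For all networks $F_1,\dots,F_m$ on $\Omega^n$ and every finitely supported $\nu\in\Prob(\Omega^n)$, there is $z\in\Omega^n$ with $F_i(z)\le\int F_i\,d\nu$ for all $i$.
\end{enumerate}
Networks with $\int F_i\,d\nu=\infty$ can be discarded, so we always assume that $c_i:=\int F_i\,d\nu$ is finite.

\begin{theorem}\label{thm:nec}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item (A) implies (D).
\item If $\Gamma$ is anchored, then (B$'$) implies (D).
\item (B) implies (D).
\item (D) implies that $\Gamma$ has a Jensen map.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:suff} and \ref{thm:nec} together give Theorem~\ref{thm:main}. Part (i) is immediate: the marginals of $\nu$ are feasible for \eqref{eq:rel} with $F_0=0$, so $\X$ is nonempty.

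\begin{remark}\label{rem:any}
The choice of \eqref{eq:rel} is not a restriction. Consider any relaxation that maps $\bigcap_i\dom F_i$ into a convex set and represents each $F_i$ by a convex function there, as the usual semidefinite and second-order cone relaxations do. Suppose that, for all right-hand sides, it is feasible only when the original constraints are. Averaging the images of the atoms of $\nu$ then gives the point required in (D). Hence an exactness theorem of this kind for a whole anchored library implies all of (A)--(C).
\end{remark}

\subsection{Proof Setup}
We first enlarge the set of networks by operations that cannot disconnect sublevel sets. A \emph{gadget} is a function
\[
G(x)=\kappa+\min_{y\in\Omega^{n'}}F(x,y),
\]
where $F$ is a network, $\kappa\in\R$ and $n'\ge0$. Gadgets are lower semicontinuous (l.s.c.). They are closed under sums, positive multiples, and minimization over some of the variables.

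\begin{definition}
An l.s.c.\ function $H:\Omega^n\to\R\cup\{+\infty\}$ is \emph{approximable} if the following holds. For every continuous real function $g<H$, every finite set $A\subseteq\Omega^n$ and every $\epsilon>0$, there is a gadget $G$ with $G\ge g$ on $\Omega^n$ and $G\le H+\epsilon$ on $A$.
\end{definition}

\begin{lemma}\label{lm:closure}
Gadgets are approximable. Approximable functions are closed under positive multiples, permuting variables, adding dummy variables, minimizing over some variables, sums, and suprema of nonempty chains.
\end{lemma}
\begin{proof}
The first claim and the first two operations are clear. For dummy variables $y$, replace $g(x,y)$ by $\max_yg(x,y)$.

If $g(x)<\min_yH(x,y)$, regard $g$ as a function of $(x,y)$ and lift each point of $A$ by a minimizing $y$. Take a gadget for $H$ and minimize it over $y$.

Let $H=\sup_sH_s$ for a chain of l.s.c.\ functions, and let $g<H$. The open sets $\{g<H_s\}$ are nested and cover $\Omega^n$, so $g<H_s$ for some $s$. A gadget for $H_s$ then serves for $H$.

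Finally let $g<H_1+H_2$. Each $H_i$ is the supremum of an increasing sequence of continuous functions strictly below it. The same covering argument gives continuous $g_i<H_i$ with $g<g_1+g_2$. Add the two corresponding gadgets, each taken with $\epsilon/2$.
\end{proof}

\begin{definition}
A nonempty compact set $M\subseteq\Omega^n$ is \emph{definable} if $\iota_M$ is approximable. A continuous function $u:M\to\R$ on a definable set is \emph{admissible on $M$} if its extension by $+\infty$, written $u+\iota_M$, is approximable.
\end{definition}

Lemma~\ref{lm:closure} has the following consequences.
\begin{enumerate}[label=(P\arabic*),leftmargin=2.6em]
\item The admissible functions on $M$ form a convex cone. It contains the constants and every network that is finite on $M$. Admissible functions stay admissible on definable subsets.
\item If $u$ is admissible on $M$, its set of minimizers is definable. Indeed, the indicator of that set is $\sup_{k\ge1}\,[k(u-\min u)+\iota_M]$.
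\item The intersection of a chain of definable sets is definable.
\item The domain of a network $F$ is definable if it is nonempty. Its indicator is $\sup_{k\ge1}\,(F-\max_{\dom F}F)/k$.
\end{enumerate}

\begin{lemma}\label{lm:conn}
If all sublevel sets of all networks are connected, then every definable set is connected.
\end{lemma}
\begin{proof}
A sublevel set of a gadget is a projection of a sublevel set of a network, so it is connected. Suppose a definable set $M$ is covered by disjoint open sets $O_1,O_2$, with points $a_i\in M\cap O_i$. For large $L$, the function $g:=L\dist(\cdot,M)-1$ exceeds $1$ outside $O_1\cup O_2$. Also $g<\iota_M$. Choose a gadget $G\ge g$ with $G(a_1),G(a_2)\le1$. Then $\{G\le1\}$ lies in $O_1\cup O_2$ and meets both sets, a contradiction.
\end{proof}

\subsection{Minimal Definable Sets}
We now shrink a definable set as far as possible while keeping a mixture that satisfies finitely many inequalities. Only a finite-dimensional space of admissible functions survives. The idea is related to Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Lin}.

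\begin{lemma}\label{lm:min}
Let $f=(f_1,\dots,f_m)$ be admissible on a definable set $M$, and suppose that $\conv f(M)$ contains a vector $v\le c$. Then there is a definable set $N\subseteq M$ such that $\conv f(N)$ contains a vector $v\le c$, and every admissible $u$ on $N$ has the form
\begin{equation}\label{eq:flat}
u=\kappa-\lambda^{\mathsf T}f\ \text{ on }N,\qquad\kappa\in\R,\ \lambda\in\R^m_+.
\end{equation}
In particular, the admissible functions on $N$ form a finite-dimensional vector space.
\end{lemma}
\begin{proof}
Call a definable $N\subseteq M$ \emph{good} if $\conv f(N)$ contains a vector $v\le c$. By Carath\'eodory's theorem, this is witnessed by $m+1$ points of $N$ and their weights. The witnesses form a compact set. Together with (P3), this shows that the intersection of a chain of good sets is good. By Zorn's lemma there is a minimal good set $N$.

Let $u$ be admissible on $N$, and define
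\begin{align*}
K&:=\conv\{(u(x),f(x)):x\in N\}\subseteq\R^{1+m},\\
s&:=\min\{v_0:(v_0,v)\in K,\ v\le c\},\\
Q&:=\{(v_0,v):v_0\le s,\ v\le c\}.
\end{align*}
Then $K$ is compact and meets $Q$. We claim that $Q$ meets the relative interior of $K$.

Suppose not. A nonempty polyhedron that misses the relative interior of a nonempty convex set can be separated from that set by a hyperplane not containing the set \cite[Thm.~20.2]{Roc}. Since $K\cap Q\neq\emptyset$, we obtain a linear function $\ell$ that is not constant on $K$ and satisfies $\max_Q\ell=\min_K\ell$. Its coefficients are non-negative, because it is bounded above on $Q$. By (P1) and (P2), the minimizers of $\ell(u,f)$ on $N$ form a definable proper subset $N'$. A point of $K\cap Q$ minimizes $\ell$ on $K$, so it is a convex combination of points $(u(x),f(x))$ with $x\in N'$. Thus $N'$ is good, which contradicts minimality.

So there is $p\in Q$ in the relative interior of $K$. It minimizes $v_0$ over $K\cap\{v\le c\}$. Hence it minimizes $v_0$ locally, and therefore globally, over the polyhedron $\aff K\cap\{v\le c\}$. By linear programming duality there is $\lambda\ge0$ such that $v_0+\lambda^{\mathsf T}v$ is constant on $\aff K$. This is \eqref{eq:flat}. Finally, $-u=\lambda^{\mathsf T}f-\kappa$ is admissible by (P1).
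\end{proof}

The next lemma is the heart of the proof. Minimizing against the penalty creates a function with a kink at any prescribed point. A finite-dimensional space has room for only finitely many such kinks.

\begin{lemma}\label{lm:finite}
Let $\Gamma$ be anchored. If the admissible functions on a definable set $N$ form a finite-dimensional vector space $U$, then $N$ is finite.
\end{lemma}
\begin{proof}
For $p,x\in N$ define
\begin{align*}
e_p(x)&:=\max_{y\in N}\,[\rho(p,y)-\rho(x,y)],\\
d(p,x)&:=\max_{y\in N}\,|\rho(p,y)-\rho(x,y)|.
\end{align*}
Since $\Gamma$ is anchored, $\rho(p,\cdot)\in U$, and hence $-\rho(p,\cdot)\in U$. By Lemma~\ref{lm:closure}, the function
\[
x\mapsto\min_y\big[\iota_N(x)+\rho(x,y)+\big(\iota_N(y)-\rho(p,y)\big)\big]
\]
is approximable. It equals $-e_p+\iota_N$, and $e_p$ is continuous. So $-e_p\in U$, and thus $e_p\in U$.

The function $d$ is continuous, and it is a metric on $N$ because $d\ge\rho$. Every $e_p$ is $1$-Lipschitz for $d$. The span $U_0$ of the $e_p$ is therefore a finite-dimensional space of $d$-Lipschitz functions. On such a space the Lipschitz seminorm is bounded by a multiple of the supremum norm. So there is $C>0$ with
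\begin{equation}\label{eq:lip}
|w(q)-w(p)|\le C\,\|w\|_\infty\,d(p,q)
\end{equation}
for all $w\in U_0$ and $p,q\in N$.

Take $p\ne q$ and $w:=e_p-e_q$. Then $\|w\|_\infty\le d(p,q)$. We have $e_p(p)=e_q(q)=0$. The numbers $e_p(q)$ and $e_q(p)$ are non-negative, and the larger one equals $d(p,q)$. Hence
\[
d(p,q)\le e_p(q)+e_q(p)=w(q)-w(p)\le C\,d(p,q)^2,
\]
by \eqref{eq:lip}. Thus $d(p,q)\ge1/C$ for all $p\neq q$. Since $d$ is continuous and $N$ is compact, $N$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}(ii)]
We first show that sublevel sets of networks are connected. Suppose $\{F\le s\}$ is the union of disjoint nonempty compact sets $A$ and $B$. Label them so that $\min_AF\ge\min_BF=F(y)$, with $y\in B$. Take an open set $O\supseteq A$ whose closure misses $B$. Then $\inf_{\partial O}F>s$, and $\rho(\cdot,y)>0$ on $\overline O$. For small $\epsilon>0$, the network $F':=F+\epsilon\rho(\cdot,y)$ therefore satisfies
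\[
F'(y)<\min_{\overline O}F'<\inf_{\partial O}F'.
\]
So $O$ is a trap, contrary to (B$'$).

By Lemma~\ref{lm:conn}, definable sets are connected. Given the data of (D), let $f:=(F_1,\dots,F_m)$ and $M:=\dom\sum_iF_i$. The set $M$ is definable by (P4), and $c\in\conv f(M)$. Let $N$ be given by Lemma~\ref{lm:min}. It is connected, and it is finite by Lemma~\ref{lm:finite}. So $N=\{z\}$, and $f(z)\le c$.
\end{proof}

Without anchors we use constraints instead. The last step of the next proof, from connected preimages of lines to convexity, is the one used by Atiyah \cite{Ati}.

\begin{proof}[Proof of Theorem~\ref{thm:nec}(iii)]
Every set $Z$ described by finitely many network inequalities is connected. Otherwise, split $Z$ into disjoint nonempty compact sets $A$ and $B$, and minimize $\rho(x,y)$ over $Z\times Z$. A minimizer over $A\times B$ is a local optimum with positive cost, while the optimal cost is zero. This contradicts (B).

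Enlarge $\Gamma$ to $\Gamma'$ by adding the indicators of all such sets $Z$. A sublevel set of a network over $\Gamma'$ is again such a set. By Lemma~\ref{lm:conn}, all sets definable over $\Gamma'$ are connected.

Given the data of (D) for $\Gamma$, take $f$ and $M$ as in the previous proof, and apply Lemma~\ref{lm:min} over $\Gamma'$. By \eqref{eq:flat} with $u=F_i$, every linear inequality in $f$ is equivalent on $N$ to one with non-negative coefficients. The latter is a network inequality over $\Gamma$. So for every line $\Lambda\subseteq\R^m$, the set $N\cap f^{-1}(\Lambda)$ is empty or definable. It is thus connected, and so is its image $f(N)\cap\Lambda$. Hence $f(N)$ is convex, and it contains a vector $v\le c$.
\end{proof}

\subsection{Construction of the Barycenter}
It remains to prove Theorem~\ref{thm:nec}(iv), so we assume (D). The point $z$ in (D) may depend on the whole of $\nu$. We need its $j$-th coordinate to depend on the $j$-th marginal only. This is achieved by symmetrization.

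\begin{lemma}\label{lm:fix}
Let a finite group $\Sigma$ act on $\Omega^n$ by permuting coordinates. Let $Z\subseteq\Omega^n$ be nonempty, $\Sigma$-invariant, and described by finitely many network inequalities. Then $Z$ contains a point fixed by $\Sigma$.
\end{lemma}
\begin{proof}
Let $x$ minimize $\Phi(x):=|\Sigma|^{-1}\sum_{\sigma\in\Sigma}\rho(x,\sigma x)$ over $Z$. For $q\ge2$, let $\nu$ be the law of $(\sigma_1x,\dots,\sigma_qx)$, where the $\sigma_s$ are independent and uniform in $\Sigma$. Each of the $q$ blocks lies in $Z$. For $s\ne t$ and $\sigma\in\Sigma$, the mean of $\rho(\sigma_sx,\sigma\sigma_tx)$ is $\Phi(x)$. By (D), there are $z^1,\dots,z^q\in Z$ with
\[
\rho(z^s,\sigma z^t)\le\Phi(x)\qquad\text{for all }s\ne t,\ \sigma\in\Sigma.
\]
By compactness, the distance between the closest two of these points tends to zero as $q\to\infty$. A limit of such pairs gives $z\in Z$ with $\rho(z,\sigma z)\le\Phi(x)$ for all $\sigma$. The identity contributes zero to $\Phi(z)$, so
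\[
\Phi(x)\le\Phi(z)\le(1-|\Sigma|^{-1})\,\Phi(x).
\]
Hence $\Phi(x)=0$, and $x$ is fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}(iv)]
Call a measure \emph{rational} if it is finitely supported with rational weights.

\emph{Step 1: finitely many inequalities.} Take finitely many pairs $(\varphi_\alpha,\pi_\alpha)$, with $\varphi_\alpha\in\Gamma$ and $\pi_\alpha\in\Prob(\dom\varphi_\alpha)$ rational. Let $\mu_1,\dots,\mu_J$ be the distinct measures among their marginals. Let $r$ be a common denominator of all the weights, and let $\Sigma$ be the symmetric group on $\{1,\dots,r\}$. Write $\mu_j=\frac1r\sum_{s=1}^r\delta_{a_j(s)}$. For each $\alpha$ there are indices $j_1,\dots,j_k$ and permutations $\sigma_1,\dots,\sigma_k\in\Sigma$, all depending on $\alpha$, such that
\[
\pi_\alpha=\frac1r\sum_{s=1}^r\delta_{(a_{j_1}(\sigma_1s),\,\dots,\,a_{j_k}(\sigma_ks))}.
\]
Introduce a variable $z_{j,\sigma}$ for each $j\le J$ and $\sigma\in\Sigma$. Let $Z$ be the set where
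\begin{equation}\label{eq:cover}
\varphi_\alpha(z_{j_1,\sigma_1\sigma},\dots,z_{j_k,\sigma_k\sigma})\le\int\varphi_\alpha\,d\pi_\alpha
\end{equation}
for all $\alpha$ and $\sigma$. It is invariant under the action $(\tau z)_{j,\sigma}:=z_{j,\sigma\tau}$.

Consider the $r$ points $p^s$ with $p^s_{j,\sigma}:=a_j(\sigma s)$. The average of the left side of \eqref{eq:cover} over these points equals its right side. So $Z$ is nonempty by (D). By Lemma~\ref{lm:fix}, it contains a point with $z_{j,\sigma}=z_j$ independent of $\sigma$. Setting $\beta(\mu_j):=z_j$ satisfies \eqref{eq:jensen} for all the chosen pairs.

\emph{Step 2: all rational measures.} The maps from the rational measures on $\Omega$ to $\Omega$ form a compact space in the product topology. Each instance of \eqref{eq:jensen} with rational $\pi$ defines a closed subset. By Step~1, any finitely many of these subsets intersect. So a single map $\beta$ lies in all of them.

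\emph{Step 3: extension.} Two rational measures $\mu,\mu'$ have a rational $W_1$-optimal coupling, namely a vertex of their transportation polytope. By \eqref{eq:jensen} for $\rho$ and the first bound in \eqref{eq:comp},
\[
\rho\big(\beta(\mu),\beta(\mu')\big)\le\epsilon+L\,W_1(\mu,\mu').
\]
With the second bound in \eqref{eq:comp}, this shows that $\beta$ is uniformly continuous. It therefore extends continuously to $\Prob(\Omega)$. Any $\pi\in\Prob(\dom\varphi)$ is a limit of rational measures on $\dom\varphi$. Since $\dom\varphi$ is closed and $\varphi$ is continuous on it, \eqref{eq:jensen} passes to the limit.
\end{proof}

\section{Other Properties}
\subsection{Scalar Variables}
A barycenter need not come from a change of variable. For example, a metric tree with three legs has a barycenter for its distance function \cite{Sturm}, but it is not homeomorphic to a convex set. On an interval there is only one mechanism.

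\begin{theorem}\label{thm:scalar}
Let $\Omega$ be a compact interval and let $\Gamma$ be anchored. Suppose that $\rho$ is $C^2$ on $\Omega^2$ and that $\partial_1\rho(x,y)\ne0$ for $x\ne y$. Then (A)--(C) hold if and only if there is a homeomorphism $\psi$ from $\Omega$ onto an interval such that
\[
u\mapsto\varphi\big(\psi^{-1}(u_1),\dots,\psi^{-1}(u_k)\big)
\]
is convex for every $\varphi\in\Gamma$. One can take $\psi$ to be $C^1$ with $\psi'>0$ in the interior of $\Omega$.
\end{theorem}

The other primitives may be non-smooth and may contain hard constraints. Familiar cases are $\psi(x)=\log x$ for geometric programs and $\psi(x)=x^2$ in \cite{KK,GL}.

\begin{proof}
Given $\psi$, the map $\mu\mapsto\psi^{-1}(\int\psi\,d\mu)$ is a barycenter. For the converse, let $\Omega=[0,1]$ and let $\beta$ be a barycenter.

\emph{Step 1: construction of $\psi$.} For $0<h\le\min(x,1-x)$, define $\gamma_h(x)$ by
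\[
\beta\big(\tfrac12\delta_{x-h}+\tfrac12\delta_{x+h}\big)=x+\tfrac12h^2\gamma_h(x).
\]
It is continuous in $(x,h)$. Fix a compact interval $I\subset(0,1)$. By \eqref{eq:jensen} and Taylor's theorem, for $x\in I$ and $a\in\{0,1\}$,
\[
\rho\big(x+\tfrac12h^2\gamma_h(x),a\big)-\rho(x,a)\le Ch^2.
\]
The derivative of $\rho(\cdot,0)$ has a positive lower bound on $[\min I,1]$. That of $\rho(\cdot,1)$ has a negative upper bound on $[0,\max I]$. Hence $\gamma_h$ is bounded on $I$, uniformly for small $h$.

The functions $\gamma_h$ need not converge, so we average over scales. Along some sequence $T\to\infty$, the averages
\begin{equation}\label{eq:avg}
\frac1T\int_T^{2T}\gamma_{e^{-s}}\,ds
\end{equation}
converge weak-$*$ in every $L^\infty(I)$ to a locally bounded function $\gamma$. For fixed $\theta>0$, replacing $e^{-s}$ by $\theta e^{-s}$ changes \eqref{eq:avg} by $O(1/T)$ on $I$, so the limit is the same. Define $\psi$ on $(0,1)$ by $\psi(\frac12)=0$ and $\psi'(x)=\exp\int_{1/2}^x\gamma$. Then $\psi'$ is positive and locally Lipschitz, and $\psi''=\gamma\psi'$ almost everywhere.

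\emph{Step 2: a Hessian inequality.} Fix $\varphi\in\Gamma$ with nonempty domain and $L>0$. Put
\[
f(x):=\min_{y\in\Omega^k}\,[\varphi(y)+L\rho(x,y)].
\]
Since $\rho$ is $C^2$, $f$ is Lipschitz and $f-C'\|x\|^2$ is concave for some $C'$. Moreover $f$ satisfies \eqref{eq:jensen} for finitely supported measures. To see this, attach a minimizing $y$ to each atom and apply \eqref{eq:jensen} to $\varphi$ and to each copy of $\rho$.

Fix $\xi\in\R^k$. Let $\eta_h(x)\in\R^k$ have entries $\xi_i^2\gamma_{h|\xi_i|}(x_i)$, read as $0$ when $\xi_i=0$. Inequality \eqref{eq:jensen} for the uniform measure on $x\pm h\xi$ gives
\begin{multline*}
\frac2{h^2}\big[f\big(x+\tfrac12h^2\eta_h(x)\big)-f(x)\big]\\
\le\frac{f(x+h\xi)+f(x-h\xi)-2f(x)}{h^2}.
\end{multline*}
The difference between the left side and $\nabla f(x)^{\mathsf T}\eta_h(x)$ is bounded on compact subsets of $(0,1)^k$, uniformly for small $h$. It tends to zero wherever $f$ is differentiable, hence almost everywhere. Integrate against a non-negative test function on $(0,1)^k$, set $h=e^{-s}$, and average as in \eqref{eq:avg}. In the limit we obtain the first of the distributional inequalities
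\[
\sum_i\xi_i^2\,\gamma(x_i)\,\partial_if\ \le\ \partial_\xi^2f\ \le\ 2C'\|\xi\|^2 .
\]
The second follows from concavity. So all second derivatives of $f$ are locally bounded, and almost everywhere
\begin{equation}\label{eq:lmi}
\nabla^2f\succeq\diag\big(\gamma(x_i)\,\partial_if\big).
\end{equation}

\emph{Step 3: convexity.} Let $J:=\psi((0,1))$ and write $f(x)=\tilde f(\psi(x_1),\dots,\psi(x_k))$. Then $\tilde f$ has a locally Lipschitz gradient on $J^k$. With $P:=\diag(\psi'(x_i))$, the chain rule gives
\[
\nabla^2f=P\,\nabla^2\tilde f\,P+\diag\big(\gamma(x_i)\,\partial_if\big)
\]
almost everywhere. By \eqref{eq:lmi}, $\tilde f$ is convex on $J^k$. As $L\to\infty$, $f$ increases to $\varphi$, so the transform of $\varphi$ is convex on $J^k$ too.

In particular, $\rho(\psi^{-1}(u),\frac12)$ is a bounded non-negative convex function on $J$ that vanishes only at $u=0$. So $J$ is bounded, and $\psi$ extends to a homeomorphism of $[0,1]$ onto $\overline J$. Each $\tilde f$ is then convex on $\overline J^{\,k}$ by continuity, and so is their supremum over $L$.
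\end{proof}

\subsection{Saddle Points}
Condition (B$'$) says nothing about saddle points, yet it rules them out in the interior.

\begin{corollary}\label{cor:saddle}
Let $\Omega\subset\R^d$ have diameter $\Delta$, let $\rho(x,y)=\|x-y\|^2$, and let $\Gamma$ be anchored and satisfy (B$'$). Suppose that a network $F$ is differentiable at $x$, and that $\Omega$ contains the closed ball of radius $r>0$ around each $x_j$. Then
\[
F(x)-\min F\le\frac{\Delta^2}{2r}\sum_j\|\nabla_jF(x)\|.
\]
\end{corollary}
\begin{proof}
Let $y$ minimize $F$, and let $z=z(t)$ be as in \eqref{eq:z}. If $z_j\ne x_j$, apply \eqref{eq:jensen} to $\rho(\cdot,a)$ with $a:=x_j-r(z_j-x_j)/\|z_j-x_j\|$. This gives $(r+\|z_j-x_j\|)^2\le r^2+t\Delta^2$, so $\|z_j-x_j\|\le t\Delta^2/(2r)$. Expand $F(z)$ around $x$ in \eqref{eq:chord}, divide by $t$, and let $t\to0$.
\end{proof}

So a single non-optimal interior stationary point of one network forces a trap in some network over the same library.

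\subsection{Role of the Hypotheses}\label{sec:hyp}
The following examples show that the hypotheses of Theorem~\ref{thm:main} are needed.

\subsubsection{The penalty}
Let $\Omega=\{0,1\}$, and let $\Gamma$ consist of $\iota_{\{x\ne y\}}$ and its anchored versions. Every feasible point has cost zero, so (B) holds. On a triangle the problem is infeasible while its relaxation is feasible.

\subsubsection{Anchors, for (A)$\implies$(B)}
Let $\Omega$ be the circle and $\Gamma=\{1-\cos(x-y)\}$. Constant configurations minimize all networks at once, so (A) holds. On a ring of five nodes, $x_j=2\pi j/5$ is a well-known spurious local optimum.

\subsubsection{Anchors, for (B$'$)$\implies$(A)}
Let $\Omega$ be the circle with arc length $d$, and $\Gamma=\{d,-d\}$. Write $x_j=\tau_j+\pi\epsilon_j$ with $\tau_j\in[0,\pi]$ and $\epsilon_j\in\{0,1\}$. For fixed $\epsilon$ and a fixed ordering of the $\tau_j$, every network is affine in $\tau$ on a simplex with vertices in $\{0,\pi\}^n$. So every point has a non-increasing path to $\{0,\pi\}^n$, which therefore contains a global optimum. Any two points of $\{0,\pi\}^n$ are joined by a path with affine cost: rotate together the coordinates in which they differ. Hence there are no traps. But $-d$ on the edges of a triangle has minimum $-2\pi$ and relaxed minimum $-3\pi$.

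\subsubsection{Compactness, for (B)$\implies$(A)}
Let $\Omega$ be the unit sphere of an infinite-dimensional Hilbert space and $\Gamma=\{\pm\|x-y\|^2\}$. Given configurations $x$ and $y$, let $y'$ be a rotated copy of $y$ orthogonal to all the $x_j$. Every network is affine along $\sqrt{1-t}\,x+\sqrt t\,y'$, so (B) holds. But $-\|x-y\|^2$ on a triangle has minimum $-9$ and relaxed minimum $-12$. Likewise, guarantees for low-rank semidefinite programs whose rank grows with the problem size \cite{BM,BVB} do not use one fixed compact state space.

\section{Applications}
\subsection{Optimal Power Flow}
Consider lines with series admittance $g-\iu b$, where $g,b>0$.

The radial model of \cite{ZL} has no voltage angles, and its hidden convexity can be read off from the variables of \cite{Jabr}. Put $v_j=|V_j|^2$ and $V_j\overline V_k=R+\iu w$. The current limit assumed in \cite{ZL} forces $R\ge0$. So $R=\sqrt{v_jv_k-w^2}$, which is concave in $(v_j,v_k,w)$. The real and reactive flows are $g(v_j-R)+bw$ and $b(v_j-R)-gw$, and the squared current is $(g^2+b^2)(v_j+v_k-2R)$. All three are convex, so the ordinary mean in $(v,w)$ is a barycenter.

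Zhou and Low ask whether similar certificates exist for meshed networks, where the angles must be kept. Our results settle this for certificates that hold for all problems assembled from line flows. The real power entering a line at bus $j$ is
\[
p(V_j,V_k)=\operatorname{Re}\big[(g+\iu b)\,V_j\,\overline{(V_j-V_k)}\big].
\]
The loss $p(V_j,V_k)+p(V_k,V_j)=g|V_j-V_k|^2$ is a penalty. For a compact set $\Omega\subset\mathbb C$ of allowed voltages, let $\Gamma_\Omega$ be the anchored library generated by $p$ and the loss.

\begin{corollary}\label{cor:opf}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega=\{e^{\iu\theta}:0\le\theta\le\Theta\}$ with $0<\Theta<\pi$. Then $\Gamma_\Omega$ satisfies (A)--(C) if and only if $\Theta\le\arctan(g/b)$.
\item If $\Omega$ has an interior point in $\mathbb C$, then $\Gamma_\Omega$ does not satisfy (A)--(C).
\end{enumerate}
Whenever these conditions fail, some positively weighted sum of line flows, with some voltages fixed, has a trap.
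\end{corollary}
\begin{proof}
(i) Use the angles as variables. With $\theta=\theta_j-\theta_k$, we have $p=g(1-\cos\theta)+b\sin\theta$. Its second derivative $g\cos\theta-b\sin\theta$ is non-negative on $[-\Theta,\Theta]$ exactly when $\Theta\le\arctan(g/b)$. In that case the library is convex.

Conversely, assume (A)--(C). The loss $2g(1-\cos\theta)$ meets the hypotheses of Theorem~\ref{thm:scalar}, so we may take $\psi$ from that theorem. The transform of $p$ is convex and vanishes on the diagonal. Its tangent plane at one interior diagonal point therefore supports it along the whole diagonal, so its gradient there is constant. That gradient is $(b,-b)/\psi'(\theta_j)$. Hence $\psi$ is affine, and $p$ itself is convex.

(ii) Let $\Omega$ contain the closed disc of radius $r>0$ around $V_0$. Let $\pi$ be the law of $(V_0+re^{\iu\omega},V_0+re^{\iu(\omega-\alpha)})$, with $\omega$ uniform. Its two marginals coincide, so for any map $\beta$ the left side of \eqref{eq:jensen} for $p$ is zero. The right side is $r^2[g(1-\cos\alpha)+b\sin\alpha]$, which is negative for small $\alpha<0$. So (C) fails.

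The last statement follows from (B$'$)$\implies$(C).
\end{proof}

Part (ii) holds however narrow the voltage and angle ranges are. Note that $\Gamma_\Omega$ allows individual line flows to be priced or limited. The corollary does not decide the smaller family in which only nodal injections are priced, since that family is not closed under arbitrary composition.

\subsection{Synchronization With Anchors}
In synchronization, one minimizes a sum of couplings $\rho(x_j,x_k)$ over a manifold. For the standard coupling on spheres of dimension at least two, there are no spurious local optima on any connected graph \cite{MTG}. The same is true on suitable Stiefel manifolds \cite{MB}. Obstructions are known when the manifold is not simply connected \cite{Mar}. Once some agents are held fixed, no choice of closed manifold or coupling avoids spurious local optima.

\begin{corollary}
Suppose that $\Omega$ is not contractible, as is the case for every closed manifold of positive dimension. Then for every penalty $\rho$, some positively weighted sum of terms $\rho(x_j,x_k)$ and $\rho(x_j,a)$, with constants $a\in\Omega$, has a trap.
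\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:main} gives a barycenter $\beta$. Then $(t,a)\mapsto\beta((1-t)\delta_a+t\delta_{a_0})$ contracts $\Omega$ to $a_0$.
\end{proof}

\section{Conclusion and Discussion}
\begin{table}[ht]
\caption{Implications for libraries with a penalty}\label{tb}
\centering
\begin{tabular}{|l|c|c|}
\hline
Implication & Anchored & In general\\
\hline
No spurious local optima $\Rightarrow$ exactness & true & true\\
Exactness $\Rightarrow$ no spurious local optima & true & false\\
No traps $\Rightarrow$ exactness & true & false\\
Barycenter $\Rightarrow$ both properties & true & true\\
\hline
\end{tabular}
\end{table}

Table~\ref{tb} collects Theorem~\ref{thm:main}, Theorem~\ref{thm:suff} and the examples of Section~\ref{sec:hyp}. For an anchored library, relaxation and local search succeed or fail together. A proof of either guarantee yields the other, and also yields the certificate of Corollary~\ref{cor:cert}.

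These results concern whole families of problems. They leave room for guarantees that depend on a particular topology or range of data, and Corollary~\ref{cor:opf} shows that guarantees for meshed AC networks with variable voltage magnitudes must use some such additional structure. The relaxation \eqref{eq:rel} is infinite-dimensional in general, although Theorem~\ref{thm:scalar} replaces it by an ordinary convex program in the scalar case. Finally, our proof gives no bound on the size of the smallest network with a trap. Finding such a bound for polynomial primitives is left open.

\end{document}
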